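\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\ff}[2]{#1^{\underline{#2}}}
\newcommand{\Zp}{\mathbf{Z}_{+}}
\newcommand{\stir}[2]{\genfrac{\{}{\}}{0pt}{}{#1}{#2}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{A Short Proof of the Error Bounds for Poisson-Charlier
  Approximations of Birth-Death Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Engblom and Pender approximate the distribution of a birth-death
  queue by a truncated Poisson-Charlier expansion, and they bound the
  truncation error for distributions that belong to a weighted
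  discrete Sobolev space. We give a short, self-contained proof of
  their theorem. It rests on one observation: a sequence and its
  sequence of Poisson-Charlier coefficients have the same Sobolev norm
  of order $m$, up to a factor $5^{m/2}$ that does not involve the
  Poisson parameter. The error bound is then a bound on the tail of a
  series. The proof covers all truncation orders and all Poisson
  parameters at once, and it gives an explicit constant. It also
  determines the worst-case error over the Sobolev space, up to a
  factor that depends only on the orders of the two norms.

  \medskip

  \noindent \textbf{Keywords:} Poisson-Charlier Polynomials, Discrete
  Sobolev Spaces, Spectral Approximation, Birth-Death Processes,
  Moment Closure.

  \medskip

  \noindent \textbf{AMS subject classification:} 41A25, 33C45, 60K25.
\end{abstract}

\section{Introduction}

The state probabilities of a birth-death process with time varying and
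state dependent rates are seldom known in closed form, and the
differential equations for its moments usually involve further unknown
expectations. A closure approximation deals with this by replacing the
distribution with a surrogate that has finitely many parameters. For
queues, Massey and Pender \cite{MP} build the surrogate from Hermite
polynomials. Expansions in discrete orthogonal polynomials, which
respect the integer state space, were developed for chemical kinetics
by Wulkow \cite{Wulkow}, Deuflhard et al.\ \cite{DHJW}, and Engblom
\cite{Eng}.

Engblom and Pender \cite{EP} take as surrogate a Poisson distribution
$w$ with mean $a$, multiplied by a polynomial of degree less than $N$.
Their main result, \cite[Theorem~3.4]{EP}, concerns a sequence $p$ in
the weighted Sobolev space $h^m(w^{-1})$. It says that the orthogonal
projection onto these surrogates approximates $p$ in the norm of order
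$k \le m$ with an error of at most
\[
  C \, (a/N)^{m/2} \, (1 \vee N/a)^{k/2} \, \|p\|_{h^m(w^{-1})},
\]
where $C$ depends on $m$ and $a$, and on $m$ alone when $a \ge 1$.
Their bound for expectations, \cite[Theorem~3.5]{EP}, follows from
this.

The proof in \cite{EP} is a change of weight that reduces the claim to
\cite[Theorem~2.11]{Eng}, so the analysis itself is in that earlier
paper. We did not have its text at hand and describe it from memory.
It compares the Sobolev norms with norms defined by forward
differences, treats $k = 0$ with the Sturm-Liouville operator of the
polynomials, and reaches general $k$ by an induction that estimates
the commutator of the difference operator and the projection. We know
of no other proof of the full estimate.

In this paper we transfer the whole problem to the coefficients of the
expansion. The Sobolev norm of a sequence turns out to be comparable
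to the \emph{same} Sobolev norm, without the Poisson weight, of its
coefficients. On that side the projection merely deletes the terms
with index $n \ge N$, and one chain of inequalities proves the theorem
for every $k$, $m$, $N$ and $a$. We need no Sturm-Liouville operator,
no commutator estimate and no induction on $k$, and we use no result
from \cite{EP} or \cite{Eng}.

The ingredients are not new. The two properties of the polynomials
that we use are classical; see Koekoek and Swarttouw
\cite[\S1.12]{KS} for the shift relations, and Zacharovas and Hwang
\cite{ZH} for Parseval's identity, its history and its use in Poisson
approximation. The link between differences and coefficients underlies
the Fock space representation of Last and Penrose \cite{LP}, and it
appears again in Brick et al.\ \cite[Appendix~B]{BHMS}. Bounding a
projection error through the coefficients of derivatives is the
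standard method for Hermite polynomials \cite[Chapter~7]{STW}. The
binomial comparison of shifts with differences is, as we recall it,
already in \cite{Eng}. Our contribution is to combine these facts into
one two-sided statement about coefficients, after which the rest of
the earlier argument can be dropped.

\subsection*{Contributions to Literature}

\begin{itemize}
\item We prove Theorems~3.2, 3.4 and 3.5 of \cite{EP} at full
  strength, starting from the definition of orthonormal polynomials.

\item We obtain the constant $C = (50^m \, T_m(a)/a^m)^{1/2}$, where
  $T_m$ is the $m$th Touchard polynomial.

\item We show that the rate in $N$, and the order of growth of $C$ as
  $a \to 0$, cannot be improved on the space $h^m(w^{-1})$.
\end{itemize}

\subsection*{Organization of Paper}

Section~\ref{sec:exp} introduces the sequence spaces, compares the two
norms, and proves the error bounds. Section~\ref{sec:sharp}, which is
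not needed for that proof, shows that the bounds are sharp.
Section~\ref{sec:concl} concludes. The Appendix contains the short
proofs of the two classical properties of the polynomials.

\section{Poisson-Charlier Expansions}
\label{sec:exp}

\subsection{Motivation}

The Sobolev norms of \cite{EP} are weighted sums over the states $x$,
whereas the projection acts on the index $n$ of the polynomials. Two
operators connect these points of view. The shift $S$ lowers the state
by one, and the difference $D$ lowers the index by one, and they
change weighted sums of squares in the same way. Since $S + D = I$,
the powers of either operator are controlled by the powers of the
other.

\subsection{Weighted Sobolev sequence spaces}

Fix $a > 0$ and let $w(x) = e^{-a} a^x/x!$ on $\Zp = \{0,1,2,\ldots\}$.
Write $\ff{x}{j} = x(x-1)\cdots(x-j+1)$, so that $\ff{x}{0} = 1$ and
$\ff{x}{j} = 0$ for integers $0 \le x < j$. For a weight
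$v \in \{1, w, w^{-1}\}$ and an integer $m \ge 0$, the space $h^m(v)$
consists of the real sequences $u$ for which
\begin{equation}
  \label{eq:norm}
  \|u\|_{h^m(v)}^2 = \sum_{x \ge 0} \rho_m(x) \, u(x)^2 \, v(x)
  < \infty,
  \qquad
  \rho_m(x) = \sum_{j=0}^m a^{-j} \ff{x}{j}.
\end{equation}
These are the spaces and norms of \cite[\S3.2]{EP}. We abbreviate
$h^m = h^m(1)$ and $l^2(v) = h^0(v)$, and we write $(\cdot,\cdot)_w$
and $\|\cdot\|_w$ for the inner product and norm of $l^2(w)$.
Polynomials belong to every $h^m(w)$.

The Poisson-Charlier polynomials $C_n^a$, with $\deg C_n^a = n$, are
the orthonormal polynomials of $l^2(w)$. Their signs will play no
role. For $q \in l^2(w)$ and $N \ge 1$ put
\[
  \hat{q}(n) = (q, C_n^a)_w,
  \qquad
  \pi_{N-1} q = \sum_{n < N} \hat{q}(n) \, C_n^a .
\]
Let $\tilde{\pi}_{N-1}$ be the orthogonal projection of $l^2(w^{-1})$
onto the span of the functions $w C_n^a$, $n < N$. Since
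$(wq)(wg)w^{-1} = qgw$, we have for $p = wq$ that
\begin{equation}
  \label{eq:weight}
  \|p\|_{h^m(w^{-1})} = \|q\|_{h^m(w)},
  \qquad
  \tilde{\pi}_{N-1} p = w \, \pi_{N-1} q .
\end{equation}
Finally, define
\[
  Sq(x) = q(x+1), \qquad Dq(x) = q(x) - q(x+1).
\]
The following classical facts are proved in the Appendix.

\begin{lemma}
  \label{lem:classical}
  Let $q \in l^2(w)$.
  \begin{enumerate}
  \item[(i)] $\|q\|_w^2 = \sum_{n \ge 0} \hat{q}(n)^2$.
  \item[(ii)] If also $Sq \in l^2(w)$, then
    $\widehat{Dq}(n)^2 = \frac{n+1}{a} \, \hat{q}(n+1)^2$ for all
    $n \ge 0$.
  \end{enumerate}
\end{lemma}

We can now compare a sequence with its coefficients.

\begin{proposition}
  \label{prop:main}
  For all $a > 0$, $m \ge 0$ and $q \in h^m(w)$,
  \[
    5^{-m} \, \|\hat{q}\|_{h^m}^2 \le \|q\|_{h^m(w)}^2
    \le 5^m \, \|\hat{q}\|_{h^m}^2 .
  \]
\end{proposition}

\begin{proof}
  Let $j \le m$. We have $a^{-j} \ff{x}{j} w(x) = w(x-j)$ for
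  $x \ge j$, and hence
  \[
    \|S^j q\|_w^2 = a^{-j} \sum_{x \ge 0} \ff{x}{j} \, q(x)^2 w(x).
  \]
  Thus $q, Sq, \ldots, S^m q$ and their linear combinations lie in
  $l^2(w)$. We may therefore apply Lemma~\ref{lem:classical}(i) to
  $D^j q$, and then Lemma~\ref{lem:classical}(ii) $j$ times, to get
  \[
    \|D^j q\|_w^2 = a^{-j} \sum_{n \ge 0} \ff{n}{j} \, \hat{q}(n)^2 .
  \]
  Summing over $j$ gives
  \[
    \|q\|_{h^m(w)}^2 = \sum_{j=0}^m \|S^j q\|_w^2,
    \qquad
    \|\hat{q}\|_{h^m}^2 = \sum_{j=0}^m \|D^j q\|_w^2 .
  \]
  Since $S^j = (I-D)^j$, the triangle inequality yields
  \[
    \|S^j q\|_w \le \sum_{i=0}^j \binom{j}{i} \|D^i q\|_w
    \le 2^j \, \|\hat{q}\|_{h^m}.
  \]
  Square, sum over $j$, and use $\sum_{j=0}^m 4^j \le (1+4)^m$ to
  obtain the right inequality. The left one follows in the same way
  from $D^j = (I-S)^j$.
\end{proof}

\subsection{Convergence estimates}

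Let $\stir{m}{j}$ be the number of partitions of an $m$-element set
into $j$ nonempty blocks, and let
$T_m(a) = \sum_{j=0}^m \stir{m}{j} a^j$ be the Touchard polynomial.
Sorting the maps from an $m$-element set to an $n$-element set by
their fibers gives the familiar identity in
\begin{equation}
  \label{eq:stirling}
  n^m = \sum_{j=0}^m \stir{m}{j} \ff{n}{j} \le T_m(a) \, \rho_m(n).
\end{equation}
The inequality holds because $\stir{m}{j} \le T_m(a) \, a^{-j}$ for
each $j$.

\begin{theorem}[\textit{Poisson-Charlier expansion}]
  \label{th:main}
  Let $a > 0$, and let $0 \le k \le m$ and $N \ge 1$ be integers. Every
  $p \in h^m(w^{-1})$ satisfies
  \begin{equation}
    \label{eq:main}
    \|\tilde{\pi}_{N-1} p - p\|_{h^k(w^{-1})}
    \le C \, (a/N)^{m/2} \, (1 \vee N/a)^{k/2} \, \|p\|_{h^m(w^{-1})}
  \end{equation}
  with $C^2 = 50^m \, T_m(a)/a^m$. For $a \ge 1$ one may take
  $C^2 = 50^m \, T_m(1)$, which depends only on $m$. The same bound
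  holds with $\pi_{N-1}$ and $w$ in place of $\tilde{\pi}_{N-1}$ and
  $w^{-1}$.
\end{theorem}

\begin{proof}
  By \eqref{eq:weight} the two versions are equivalent, so let
  $q \in h^m(w)$. The error $r = q - \pi_{N-1} q$ lies in
  $h^m(w) \subseteq h^k(w)$, and its coefficients are $\hat{q}(n)$ for
  $n \ge N$ and zero otherwise. Applying Proposition~\ref{prop:main}
  first to $r$ and then to $q$, we get
  \begin{equation}
    \label{eq:chain}
    \|r\|_{h^k(w)}^2
    \le 5^k \sum_{n \ge N} \rho_k(n) \, \hat{q}(n)^2
    \le 5^{k+m} \left( \sup_{n \ge N} \frac{\rho_k(n)}{\rho_m(n)} \right)
    \|q\|_{h^m(w)}^2 .
  \end{equation}
  By \eqref{eq:stirling} and the bound $\rho_k(n) \le (1 + n/a)^k$,
  \[
    \frac{\rho_k(n)}{\rho_m(n)}
    \le 2^k \, T_m(a) \, n^{-m} \, (1 \vee n/a)^k .
  \]
  The right side is nonincreasing in $n$ because $k \le m$, so its
  value at $n = N$ bounds the supremum. As $5^{k+m} 2^k \le 50^m$, this
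  is the claimed estimate. Lastly, $T_m(a) \le a^m \, T_m(1)$ when
  $a \ge 1$.
\end{proof}

The bound for expectations is now immediate. As in \cite{EP}, let $X$
have distribution $p$, put $p_N = \tilde{\pi}_{N-1} p$, and define
$Ef(X_N) = \sum_x f(x) p_N(x)$, even though $p_N$ may take negative
values.

\begin{theorem}[\textit{A Priori Weak Error}]
  \label{th:weak}
  If $p \in h^m(w^{-1})$, $f \in l^2(w)$ and $N \ge 1$, then, with $C$
  as in Theorem~\ref{th:main},
  \[
    |Ef(X_N) - Ef(X)| \le C \, (a/N)^{m/2} \, \|f\|_w \,
    \|p\|_{h^m(w^{-1})} .
  \]
\end{theorem}

\begin{proof}
  By the Cauchy-Schwarz inequality, the left side is at most
  $\|f\|_w \|p_N - p\|_{l^2(w^{-1})}$. Apply Theorem~\ref{th:main} with
  $k = 0$.
\end{proof}

This is \cite[Theorem~3.5]{EP}. The hypothesis there is printed with
the index $k$, and we read it as the index $m$ that occurs in the
bound.

\section{Sharpness of the Estimates}
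\label{sec:sharp}

Because Proposition~\ref{prop:main} is two-sided, it also identifies
the worst-case error.

\begin{proposition}
  \label{prop:sharp}
  Let $a > 0$, $0 \le k \le m$ and $N \ge 1$. The norm $\mathcal{E}$ of
  the operator $I - \tilde{\pi}_{N-1}$ from $h^m(w^{-1})$ to
  $h^k(w^{-1})$ satisfies
  \[
    5^{-(k+m)} \, \frac{\rho_k(N)}{\rho_m(N)} \le \mathcal{E}^2
    \le 5^{k+m} \, \frac{\rho_k(N)}{\rho_m(N)} .
  \]
\end{proposition}

\begin{proof}
  For the lower bound take $p = w C_N^a$. Then
  $\tilde{\pi}_{N-1} p = 0$, and Proposition~\ref{prop:main} gives
  $\|p\|_{h^k(w^{-1})}^2 \ge 5^{-k} \rho_k(N)$ and
  $\|p\|_{h^m(w^{-1})}^2 \le 5^m \rho_m(N)$.

  The upper bound follows from \eqref{eq:chain} once we know that
  $(\rho_m(n) - \rho_k(n))/\rho_k(n)$ is nondecreasing in $n$. This
  quotient vanishes for $n \le k$. For $n \ge k$, divide its numerator
  and its denominator by $\ff{n}{k}$. The ratio $\ff{n}{j}/\ff{n}{k}$ is
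  nondecreasing for $j > k$ and nonincreasing for $j \le k$, so the new
  numerator is nondecreasing and the new denominator is nonincreasing.
\end{proof}

For fixed $a$ we have $\rho_k(N)/\rho_m(N) \sim (a/N)^{m-k}$ as
$N \to \infty$, so the rate in \eqref{eq:main} is the true one. Next
let $a \le 1$ and $m \ge 1$, and take $k = 0$ and $N = 1$. Since
$\rho_m(1) = 1 + 1/a$, any constant for which \eqref{eq:main} holds
must obey $C^2 \ge \frac{1}{2} \, 5^{-m} a^{1-m}$. The constant of
Theorem~\ref{th:main} obeys $C^2 \le 50^m \, T_m(1) \, a^{1-m}$,
because $\stir{m}{0} = 0$. It therefore has the right order as
$a \to 0$.

\begin{example}
  Suppose that $\|p\|_{h^m(w^{-1})} \le K \theta^m$ for all $m$, which
  is the regularity condition of \cite[Example~3.1]{EP}. Exponential
  convergence is argued there by letting $m$ grow, a step that
  requires control of the constant as a function of $m$.
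  Proposition~\ref{prop:sharp} supplies this control. For
  $N \ge k \vee 1$, choose $m = N$ and use $\rho_N(N) \ge N!/a^N$ to
  find
  \[
    \|\tilde{\pi}_{N-1} p - p\|_{h^k(w^{-1})}^2
    \le K^2 \, (5 + 5N/a)^k \, \frac{(5 a \theta^2)^N}{N!} .
  \]
  For such $p$ the error thus decays faster than any exponential
  in $N$.
\end{example}

\section{Conclusion and Final Remarks}
\label{sec:concl}

We have derived the error bounds of Engblom and Pender from a single
comparison between a sequence and its Poisson-Charlier coefficients.
The comparison comes from the identity $S + D = I$, which does not
contain the Poisson parameter. That parameter enters the final
constant only through the elementary inequality \eqref{eq:stirling}.

Like the theorems of \cite{EP}, our results concern the projection of
a given sequence in $h^m(w^{-1})$. To apply them to a particular queue
one must check that its distribution lies in this space. Bounding the
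additional error made by integrating the closed equations in time is a
separate problem, which we have not addressed.

\appendix

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:classical}}

\begin{proof}[Proof of (i)]
  It suffices to show that the orthonormal system $(C_n^a)$ is
  complete. Let $q \in l^2(w)$ be orthogonal to all polynomials. The
  function $G(z) = \sum_{x \ge 0} q(x) w(x) z^x$ is entire, since
  $|q(x)| w(x) \le \|q\|_w \sqrt{w(x)}$. Its derivatives
  $G^{(j)}(1) = (q, \ff{x}{j})_w$ all vanish. Hence $G = 0$ and
  $q = 0$.
\end{proof}

\begin{proof}[Proof of (ii)]
  For a polynomial $g$ put $D^* g(x) = g(x) - (x/a) \, g(x-1)$. If $q$
  and $Sq$ are in $l^2(w)$, then shifting the summation index and using
  $w(x-1) = (x/a) \, w(x)$ gives
  \begin{equation}
    \label{eq:adjoint}
    (Dq, g)_w = (q, D^* g)_w ,
  \end{equation}
  where all sums converge absolutely by the Cauchy-Schwarz inequality.
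  The polynomial $D^* C_n^a$ has degree $n+1$. By \eqref{eq:adjoint} it
  is orthogonal to every polynomial of degree at most $n$, because $D$
  lowers degrees. So $D^* C_n^a = \gamma \, C_{n+1}^a$ for some number
  $\gamma$.

  Let $\kappa_n$ be the leading coefficient of $C_n^a$. The leading
  coefficients of $D^* C_n^a$ and $D C_{n+1}^a$ are $-\kappa_n/a$ and
  $-(n+1)\kappa_{n+1}$, and therefore
  \[
    \gamma = -\frac{\kappa_n}{a \, \kappa_{n+1}}
    \qquad \text{and} \qquad
    \gamma = (D C_{n+1}^a, C_n^a)_w = -\frac{(n+1)\kappa_{n+1}}{\kappa_n}.
  \]
  Multiplying these gives $\gamma^2 = (n+1)/a$. Finally,
  \eqref{eq:adjoint} with $g = C_n^a$ reads
  $\widehat{Dq}(n) = \gamma \, \hat{q}(n+1)$.
\end{proof}

\end{document}
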